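\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\title[The inverse problem for composition functionals]{The local inverse problem
for composition functionals on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which dynamic equations are Euler-Lagrange equations of a functional
$H\left(\int_a^b f(t,x^\sigma,x^\Delta)\Delta t\right)$ with vector valued $f$.
Take a smooth regressive system of $d$ second order equations on a compact
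interval of any time scale, and a solution whose end-points are not conjugate.
We prove that, near this solution, the solutions of the system are exactly the
Lipschitz extremals of a product of $d$ integrals. For a generic system on a
time scale with at least $6d^2+2$ points, no smooth function of fewer integrals
has this property. We also find all smooth outer functions $H$ that serve for
every such system with a nondegenerate second variation: the gradient and the
Hessian of $H$ must together have rank at least $d$ at some point. For a positive
second variation, which makes the solutions strict local minimizers however long
the interval is, the exact condition is rank at least $d+2$.
\end{abstract}

\maketitle


\section{Introduction}

Time scales were devised by Hilger in order to treat differential and difference
equations as one subject \cite{BP,BP2,Hilger}, and a calculus of variations in this
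setting followed \cite{Bohner,HZ}. Malinowska and Torres \cite{MT} extended it to
composition functionals
\begin{equation}\label{vp}
\mathcal{L}[x]=H\left(\int_a^b f_1(t,x^\sigma(t),x^\Delta(t))\Delta t,\ldots,
\int_a^b f_n(t,x^\sigma(t),x^\Delta(t))\Delta t\right),
\end{equation}
studied for $\mathbb{T}=\R$ in \cite{CLP}. They derived the Euler-Lagrange
equations, with products and quotients as the main cases. Here we study the converse
question, which measures how much larger this theory is than the classical one:
which systems $x^{\Delta\Delta}=G(t,x,x^\Delta)$, $x\in\R^d$, come from a functional
\eqref{vp}?

For one integral and $\mathbb{T}=\R$ this is the inverse problem of the calculus of
variations. Darboux \cite{Darboux} proved that every scalar equation locally has a
Lagrangian. Douglas \cite{Douglas} showed that this fails for $d=2$, and for $d\geq2$
systems with a Lagrangian are exceptional (see \cite{AT,Henneaux}, and \cite{DP,PMM}
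for recent work). The usual remedies double the unknowns \cite{Bateman}, pass to a
first order system in phase space \cite{GK}, or use fractional derivatives
\cite{Riewe}. Inverse problems with differential constraints are treated in
\cite{BFM,Chrastina}. For one integral, Helmholtz conditions are known in discrete time
\cite{BC}, and a necessary condition is known on general time scales \cite{DT}. The
survey \cite{DT} covers both inverse problems and composition functionals, as separate
topics. We know of no earlier result on the inverse problem for \eqref{vp}.

We show that Darboux's theorem holds for systems, on every time scale, once the
integral is replaced by a product of $d$ integrals. No unknown functions are added and
the Lagrangians remain of first order. We assume that the system is smooth and
regressive, and we work near a solution whose end-points are not conjugate. Thus the
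results are local in the space of functions, but the interval may have any length. As
in Darboux's theorem, the Lagrangians depend on $t$ and are built from the general
solution by a quadrature. They also depend on the interval.

The starting point is that the constants $H'_i$ in the Euler-Lagrange equation of
\cite{MT} change from one extremal to another, so they can play the role of first
integrals. Multipliers that depend on the trajectory were used for another purpose by
Hakavuori \cite{Hakavuori}. The description of Lagrangians by differential forms on
the space of solutions is classical for one integral \cite{CPT,Henneaux}.

Section~\ref{sec:prm} collects notation and two elementary lemmas. In
Section~\ref{sec:inv} we state the problem, reduce it to a linear one
(Theorem~\ref{thm:ext}), and solve it for every $H$ of rank at least $d$
(Theorem~\ref{thm:main}). This covers the product (Corollary~\ref{cproduct}) and, for
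$d\leq2$, the quotient (Corollary~\ref{cquotient}). In Section~\ref{sec:min} we prove
that rank $d+2$ gives a positive second variation and that rank $d+1$ in general does
not (Theorems~\ref{thm:min} and~\ref{thm:osc}). In Section~\ref{sec:low} we show that,
on a time scale with enough points, a generic system needs $d$ integrals
(Theorem~\ref{thm:low}). Together these results classify the outer functions that
serve for all systems (Corollary~\ref{cclass}).


\section{Preliminaries}
\label{sec:prm}

We use the notation of \cite{BP}. A time scale $\mathbb{T}$ is a nonempty closed
subset of $\R$, with jump operators $\sigma,\rho$ and graininess $\mu(t)=\sigma(t)-t$.
Intervals are intervals of $\mathbb{T}$, and $[a,b]$ has at least three points. Recall
that
\[
x^\sigma=x+\mu x^\Delta,\qquad (p\cdot x)^\Delta=p^\Delta\cdot x^\sigma+p\cdot x^\Delta .
\]
Integrals and the words ``almost everywhere'' refer to the Lebesgue delta measure on
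$[a,b)$ \cite{BP2}. Two rd-continuous functions that agree almost everywhere agree on
$[a,b)$.

The admissible functions are the Lipschitz functions $x:[a,b]\to\R^d$, that is, the
indefinite integrals of functions $x^\Delta\in L^\infty$ \cite{CV}. They form a Banach
space $W\supset C^1_{rd}$ with the norm
$\|x\|_1=\|x\|_\infty+\|x^\Delta\|_\infty$. We put $W_0=\{h\in W: h(a)=h(b)=0\}$.

\begin{definition}
Let $u_t(s)$ be defined for $t\in[a,b]$ and for $s$ in a closed ball about the origin
of a Euclidean space. The family $u$ is of class $\mathcal{R}^0$ if $t\mapsto u_t$ is
rd-continuous with values in $C^k$, for every $k$. It is of class $\mathcal{R}^1$ if
$u_t=u_a+\int_a^t u^\Delta_\tau\Delta\tau$ with $u_a$ smooth and $u^\Delta$ of class
$\mathcal{R}^0$.
\end{definition}

The ball does not depend on $t$, and we shrink it when necessary. The differential $d$
acts on $s$ only. We write $u=O(|s|^k)$ if the $s$-derivatives of order less than $k$
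vanish at $s=0$ for all $t$.

\begin{lemma}\label{lem:class}
Both classes are closed under sums, products, partial differentiation and integration
in $s$, composition with smooth functions, and compositions $u_t\circ\phi_t$ with
$\phi_t(0)=0$. If $u\in\mathcal{R}^1$, $u_t(0)=0$, and $du_t(0)$ is invertible for all
$t$, then the local inverses $u_t^{-1}$ form a family of class $\mathcal{R}^1$.
\end{lemma}

\begin{proof}
The operations are continuous in the $C^\infty$ topology, which settles the case of
$\mathcal{R}^0$. A family continuous in $t$ is of class $\mathcal{R}^1$ exactly when
$(u_{t'}-u_t)/(t'-t)$ converges in each $C^k$ as $t\neq t'$ tend to a right-dense
point, and as they tend from the left to a left-dense point. Linear operations and
products preserve this property. For $w_t=u_t\circ\phi_t$ it follows from
\[
w_{t'}-w_t=(u_{t'}-u_t)\circ\phi_{t'}
+\left(\int_0^1du_t\bigl(\phi_t+r(\phi_{t'}-\phi_t)\bigr)dr\right)(\phi_{t'}-\phi_t).
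\]
By compactness of $[a,b]$, the inverses $\phi_t=u_t^{-1}$ exist on a common ball and
are continuous in $t$. To conclude, put $w_t=\mathrm{id}$ in the last formula and solve
it for $\phi_{t'}-\phi_t$.
\end{proof}

Fix $\tilde x\in C^1_{rd}$. In \eqref{vp} we always assume that $f=(f_1,\ldots,f_n)$
is such that $f(t,\tilde x^\sigma(t)+y,\tilde x^\Delta(t)+v)$ is of class
$\mathcal{R}^0$ in $(y,v)$. We denote the vector of integrals by $\mathcal{F}[x]$, and
we assume that $H$ is $C^\infty$ on an open set containing $\mathcal{F}[\tilde x]$.
Then $\mathcal{L}=H\circ\mathcal{F}$ is smooth near $\tilde x$ in $W$. As in
\cite[proof of Theorem~3.2]{MT}, integration by parts gives
$\mathcal{L}'[x]h=\int_a^b\mathcal{E}[x]\cdot h^\Delta\Delta t$ for $h\in W_0$, where
\[
\mathcal{E}[x]=\sum_{i=1}^nH'_i(\mathcal{F}[x])
\left(f_{iv}(t,x^\sigma,x^\Delta)-\int_a^tf_{iy}(\tau,x^\sigma,x^\Delta)\Delta\tau\right)
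\in L^\infty/\R^d .
\]
Here $L^\infty/\R^d$ is the space of $\R^d$-valued bounded functions modulo constants.
We call $x$ an \emph{extremal} if it satisfies the Euler-Lagrange equation
$\mathcal{E}[x]=0$. Equivalently, $x$ is an extremal of the single integral
$\lambda\cdot\mathcal{F}$ with $\lambda=\nabla H(\mathcal{F}[x])$. This means that
there is $p\in W$, the \emph{momentum}, with $p=\lambda\cdot f_v$ and
$p^\Delta=\lambda\cdot f_y$ almost everywhere along $x$.

A \emph{quadratic functional} is a bilinear form
\[
\mathcal{Q}(k,h)=\int_a^b
\begin{pmatrix}k^\sigma\\ k^\Delta\end{pmatrix}^{T}M(t)
\begin{pmatrix}h^\sigma\\ h^\Delta\end{pmatrix}\Delta t,\qquad
M=\begin{pmatrix}M_{yy}&M_{yv}\\ M_{vy}&M_{vv}\end{pmatrix},
\]
with $M$ symmetric and rd-continuous. A function $k\in W$ is an extremal of
$\mathcal{Q}$ if $\mathcal{Q}(k,h)=0$ for all $h\in W_0$, that is, if
$M(k^\sigma,k^\Delta)=(p^\Delta,p)$ almost everywhere for some $p\in W$. Both
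$\mathcal{Q}$ and the second variation
\begin{equation}\label{second}
\mathcal{L}''[\tilde x](k,h)=\nabla H\cdot\mathcal{F}''[\tilde x](k,h)
+D^2H\bigl(\mathcal{F}'[\tilde x]k,\mathcal{F}'[\tilde x]h\bigr)
\end{equation}
can be written on $W_0$ as $\int_a^bTk\cdot h^\Delta\Delta t$, with a unique bounded
operator $T:W_0\to L^\infty/\R^d$.

\begin{definition}
Such a form is \emph{nondegenerate} if $T$ is an isomorphism. It is \emph{positive}
if, for some $c>0$, its value at $(h,h)$ is at least $c\int_a^b|h^\Delta|^2\Delta t$
for all $h\in W_0$.
\end{definition}

\begin{definition}
The \emph{rank of $H$ at $z$} is the rank of the $n\times(n+1)$ matrix
$\bigl(\nabla H(z),D^2H(z)\bigr)$. The \emph{rank of $H$} is the maximum of this number
over the domain of $H$.
\end{definition}

The maximum is attained on an open set. Hence, if it is not zero, it is attained at a
point where $\nabla H\neq0$. A sum has rank $1$, the quotient $z_1/z_2$ has rank $2$,
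and the product $z_1\cdots z_n$ has rank $n$ at $(1,\ldots,1)$.

\begin{lemma}\label{lem:alg}
\begin{itemize}
\item[(a)] Let $Y$ be a $d\times(d+1)$ matrix of rank $d$, let
$\Pi=Y^T(YY^T)^{-1}Y$, and let $\omega$ be a skew-symmetric matrix of order $d+1$. Then
$P=(YY^T)^{-1}Y\omega\left(\Id-\frac12\Pi\right)$ satisfies $Y^TP-P^TY=\omega$.
\item[(b)] Let $N$ and $R$ be matrices of the same size, with $N$ injective and $N^TR$
symmetric, and let $N^+=(N^TN)^{-1}N^T$. Then
$M=RN^++(RN^+)^T-(N^+)^TN^TRN^+$ is symmetric and $MN=R$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) we get $Y^TP-P^TY=\omega-(\Id-\Pi)\omega(\Id-\Pi)$. The last term vanishes
because $\Id-\Pi$ is an orthogonal projection of rank one. Part (b) follows by
multiplication.
\end{proof}


\section{The inverse problem}
\label{sec:inv}

Consider the system
\begin{equation}\label{sys}
x^{\Delta\Delta}(t)=G(t,x(t),x^\Delta(t)),\qquad x(t)\in\R^d .
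\end{equation}
A solution is a function $x\in W$ such that
$x^\Delta(t)=v_0+\int_a^tG(\tau,x,x^\Delta)\Delta\tau$ almost everywhere, for some
$v_0\in\R^d$. This formula then defines $x^\Delta$ on all of $[a,b]$. If $\rho(b)<b$,
the value of $G$ at $t=\rho(b)$ does not affect $x$, and we set it equal to zero. We
fix a solution $\tilde x$. In the rest of the paper we assume that:
\begin{itemize}
\item[(i)] $G(t,\tilde x(t)+x,\tilde x^\Delta(t)+v)$ is of class $\mathcal{R}^0$ in
$(x,v)$;
\item[(ii)] the system is regressive along $\tilde x$, that is,
$\Id+\mu G_v-\mu^2G_x$ is invertible for all $t\in[a,b)$;
\item[(iii)] $a$ and $b$ are not conjugate, that is, the equation of variation
$h^{\Delta\Delta}=G_xh+G_vh^\Delta$ has no nonzero solution in $W_0$.
\end{itemize}
Here $G_x$ and $G_v$ are evaluated along $\tilde x$. Condition (ii) always holds when
$\mathbb{T}=\R$. Condition (iii) allows any number of conjugate points inside the
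interval.

\begin{definition}
A functional \eqref{vp} is a \emph{variational principle} for \eqref{sys} at
$\tilde x$ if there is $\delta>0$ such that a function $x\in W$ with
$\|x-\tilde x\|_1<\delta$ is an extremal of $\mathcal{L}$ if and only if it solves
\eqref{sys}. The principle is \emph{nondegenerate}, or \emph{positive}, if
$\mathcal{L}''[\tilde x]$ is.
\end{definition}

The values $x(a)$ and $x(b)$ are not prescribed in this definition. One functional has
to serve for all nearby boundary value problems.

Replacing $x$ by $x-\tilde x$, we assume in the proofs that $\tilde x=0$. For small
$s\in\R^{2d}$, let $x_s$ be the solution with $(x_s(a),x_s^\Delta(a))=s$, and put
\[
\pi_t(s)=x_s(t),\qquad \Phi_t=(\pi_t,\pi_t^\Delta),\qquad
\Psi_t=(\pi_t^\sigma,\pi_t^\Delta),\qquad J_t=d\pi_t(0).
\]
The implicit function theorem, applied to the integral equation, shows that
$\Phi\in\mathcal{R}^1$. By (ii), the fundamental matrix $d\Phi_t(0)$ is invertible
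\cite[Chapter~5]{BP}. Hence $\Phi^{-1}\in\mathcal{R}^1$, and
$\Psi_t^{-1}(y,v)=\Phi_t^{-1}(y-\mu(t)v,v)$ is of class $\mathcal{R}^0$. The solutions
of the equation of variation are the functions $Js:t\mapsto J_ts$. Condition (iii) says
that $(\pi_a,\pi_b)$ are coordinates near $s=0$.

If all $x_s$ are extremals, then differentiating $\mathcal{L}'[x_s]h=0$ gives
\begin{equation}\label{jacobi}
\mathcal{L}''[\tilde x](Js,h)=0\qquad\text{for all } s\in\R^{2d},\ h\in W_0 .
\end{equation}
Thus (iii) is necessary for a nondegenerate or a positive principle to exist.

\begin{lemma}\label{lem:exact}
Suppose that $x_s$ is an extremal of $\mathcal{L}$ for all small $s$, and that
$\mathcal{L}''[\tilde x]$ is nondegenerate or positive. Then $\mathcal{L}$ is a
variational principle. In the positive case, every solution near $\tilde x$ is a strict
weak local minimizer of $\mathcal{L}$ for its own boundary values.
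\end{lemma}

\begin{proof}
In the nondegenerate case, the map $x\mapsto(\mathcal{E}[x],x(a),x(b))$ is injective
near $\tilde x$ by the inverse function theorem. In the positive case, we use the bound
\[
\bigl|(\mathcal{L}''[x]-\mathcal{L}''[\tilde x])(h,h)\bigr|
\leq C\|x-\tilde x\|_1\int_a^b|h^\Delta|^2\Delta t,\qquad h\in W_0 .
\]
It shows that, in a ball about $\tilde x$, the functional $\mathcal{L}$ is strictly
convex on each set of functions with given boundary values. In both cases there is at
most one extremal near $\tilde x$ with given boundary values. By (iii), some $x_s$ has
these boundary values.
\end{proof}

Call a covector at $s$ \emph{horizontal at time $t$} if it equals $p\cdot d\pi_t(s)$
for some $p\in\R^d$. To Lagrangians $f$ we attach the running integrals
\begin{equation}\label{running}
Z_t(s)=\int_a^tf(\tau,\Psi_\tau(s))\Delta\tau\in\R^n,
\qquad\text{so that } Z_b(s)=\mathcal{F}[x_s].
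\end{equation}

\begin{lemma}\label{lem:crit}
Fix $s$ and $\lambda\in\R^n$. Then $x_s$ is an extremal of $\lambda\cdot\mathcal{F}$ if
and only if there is a covector $\theta$ such that $\theta+\lambda\cdot dZ_t(s)$ is
horizontal at time $t$ for every $t\in[a,b]$. In this case
$\theta+\lambda\cdot dZ_t=p(t)\cdot d\pi_t$, where $p$ is the momentum.
\end{lemma}

\begin{proof}
For any $p\in C^1_{rd}$ we have
\[
(\lambda\cdot dZ_t-p\cdot d\pi_t)^\Delta
=(\lambda\cdot f_y-p^\Delta)\cdot d\pi_t^\sigma+(\lambda\cdot f_v-p)\cdot d\pi_t^\Delta .
\]
Since $d\Psi_t$ is invertible, $\lambda\cdot dZ_t-p\cdot d\pi_t$ is constant exactly
when $p$ is a momentum for $x_s$. A momentum for $x_s$ belongs to $C^1_{rd}$. So does a
function $p$ defined by $\theta+\lambda\cdot dZ_t=p(t)\cdot d\pi_t$, because $d\pi_t$
has rank $d$.
\end{proof}

For a linear map $A:\R^{2d}\to\R^m$, define the $m\times d$ matrices $A_x(t)$ and
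$A_v(t)$ by $A=A_xJ_t+A_vJ_t^\Delta$. They are of class $C^1_{rd}$. For $h\in W$ put
\[
u_h=A_xh+A_vh^\Delta=A_xh^\sigma+(A_v-\mu A_x)h^\Delta .
\]
Then $u_{Js}=As$ is constant. We call $A$ \emph{transversal} if $m=d-1$ or $m=d+1$, the
map $A$ is onto, and $A_v(t)$ has maximal rank for all $t\in[a,b]$. If $A$ is
transversal and $m=d-1$, we denote by $e(t)$ the vector of signed maximal minors of
$A_v(t)$. It spans $\ker A_v(t)$. (For $d=1$ and $m=0$ we take $e=1$.)

\begin{lemma}\label{lem:pfaff}
\begin{itemize}
\item[(a)] Transversal maps exist for $m=d-1$ and for $m=d+1$.
\item[(b)] Let $I(s)\in\R^m$ be smooth, with $I(0)=0$ and $dI(0)$ transversal. Let
$\eta_t=O(|s|^2)$ be a family of one-forms of class $\mathcal{R}^1$. Then there is a
family $U_t=(U_t^0,\hat U_t)\in\R\times\R^m$ of class $\mathcal{R}^1$ such that
\[
\eta_t+dU_t^0+I\cdot d\hat U_t\quad\text{is horizontal at time } t
\]
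for every $t$. Moreover $U^0=O(|s|^3)$, $\hat U=O(|s|^2)$, and $U_t=0$ for every $t$ at
which the form $\eta_t$ is horizontal.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $m\geq1$. Since $|m-d|=1$, the $m\times d$ matrices of less than maximal rank
form a finite union of manifolds of codimension at least two. The maps $A$ for which
some $A_v(t)$ is such a matrix are values of the locally Lipschitz map
$(t,A_x,A_v)\mapsto A_xJ_t+A_vJ_t^\Delta$ on a set of dimension at most $2dm-1$. They
therefore form a null set, as do the maps that are not onto.

(b) It is enough to find $S=O(|s|^3)$ and $\hat U=O(|s|^2)$ such that
$\eta_t+dS_t-\hat U_t\cdot dI$ is horizontal, and to put $U^0=S-I\cdot\hat U$.

If $m=d-1$, let $r_t=e(t)\cdot\pi_t^\Delta$. Then $(\pi_t,I,r_t)$ are coordinates near
$s=0$. In these coordinates write $\eta_t=\eta^x\cdot d\pi_t+\eta^I\cdot dI+\eta^rdr$,
and take
\[
S=-\int_0^r\eta^r\,dr,\qquad \hat U=\eta^I+\frac{\partial S}{\partial I}.
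\]
If $m=d+1$, use the coordinates $(x,v)=\Phi_t$ and write
$\eta_t=\eta^x\cdot dx+\eta^v\cdot dv$. The matrix $I_v=\partial I/\partial v$ is
injective, and we take $S=0$ and $\hat U=I_v(I_v^TI_v)^{-1}\eta^v$.

In both cases $U\in\mathcal{R}^1$ by Lemma~\ref{lem:class}, and the other assertions
can be read from the formulas.
\end{proof}

The next theorem reduces the inverse problem to a linear one. It suffices that some of
the solutions of the equation of variation be extremals of a quadratic functional.

\begin{theorem}\label{thm:ext}
Assume (i)--(iii). Let $A:\R^{2d}\to\R^m$ be transversal, and let $\mathcal{Q}$ be a
nondegenerate (respectively positive) quadratic functional of which $Js$ is an extremal
for every $s\in\ker A$. Let $H$ have rank at least $m+1$ at a point $z^*$ with
$\nabla H(z^*)\neq0$. Then there are Lagrangians $f$, equal to $z^*/(b-a)$ along
$\tilde x$, for which \eqref{vp} is a nondegenerate (respectively positive) variational
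principle for \eqref{sys} at $\tilde x$.
\end{theorem}

\begin{proof}
\emph{Normalization of $H$.} At $z^*$, put $B=D^2H$ if $\nabla H$ lies in the range of
$D^2H$, and $B=D^2H+\nabla H\nabla H^T$ otherwise. The rank of $B$ equals the rank of
$H$ at $z^*$. Choose a subspace of dimension $m+1$ on which the form $B$ is
nondegenerate and $dH(z^*)$ is not zero. The restriction of $H$ to the parallel affine
subspace through $z^*$ has rank $m+1$ at $z^*$. An affine function of integrals is again
an integral, so we may replace $H$ by this restriction and choose affine coordinates
freely. We thus assume that
\[
z=(z_0,\hat z)\in\R\times\R^m,\qquad z^*=0,\qquad \nabla H(0)=(1,0).
\]
Let $\Lambda=\nabla_{\hat z}H/H'_0$, so that $\nabla H$ is a nonzero multiple of
$(1,\Lambda)$ near $0$. The matrix $D\Lambda(0)$ consists of the last $m$ rows of
$D^2H(0)$, and hence has rank $m$.

\emph{A first approximation.} Let $\varepsilon>0$. Choose $s_1,\ldots,s_m$ such that
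$As_1,\ldots,As_m$ is the standard basis of $\R^m$. Write $\zeta=(y,v)$ and
$\zeta_i(t)=d\Psi_t(0)s_i$, let $M$ be the matrix of $\mathcal{Q}$, and put
\[
g(t,y,v)=\left(\tfrac12\zeta^TM\zeta,\,-\varepsilon\zeta_1^TM\zeta,\ldots,
-\varepsilon\zeta_m^TM\zeta\right)+\beta^\Delta(t)y+\beta(t)v .
\]
Here $\beta$ is an $(m+1)\times d$ matrix that depends affinely on $t$. Let $Z^g$ be
the running integrals \eqref{running} of $g$. The terms with $\beta$ contribute
$\beta(b)\pi_b-\beta(a)\pi_a$ to $Z_b^g$. By (iii), a suitable $\beta$ therefore gives
$dZ_b^g(0)$ any value we wish. We choose it so that
$D\Lambda(0)\,dZ^g_b(0)=A/\varepsilon$, and define
\[
I=\Lambda\circ Z_b^g,\qquad \lambda=(1,I).
\]
Then $I(0)=0$, and $dI(0)=A/\varepsilon$ is transversal.

Evaluate $g_y$ and $g_v$ at $(t,\Psi_t(s))$, and put
\[
p_t(s)=\lambda(s)\cdot g_v\big|_{t=a}+\int_a^t\lambda(s)\cdot g_y\,\Delta\tau,
\qquad w_t(s)=\lambda(s)\cdot g_v-p_t(s).
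\]
The terms with $\beta$ cancel in $w_t$. The remaining part of
$\lambda(s)\cdot(g_y,g_v)$ is
\[
M\Bigl(\Psi_t(s)-\varepsilon\sum_iI_i(s)\zeta_i\Bigr)
=M\,d\Psi_t(0)\Bigl(s-\sum_i(As)_is_i\Bigr)+O(|s|^2).
\]
The vector $s-\sum_i(As)_is_i$ lies in $\ker A$, so it defines an extremal of
$\mathcal{Q}$. Hence $w=O(|s|^2)$. The computation in Lemma~\ref{lem:crit} now gives
\[
\eta_t:=p_a\cdot d\pi_a+\lambda\cdot dZ_t^g-p_t\cdot d\pi_t
=\int_a^tw_\tau\cdot d\pi_\tau^\Delta\,\Delta\tau=O(|s|^2).
\]

\emph{The correction.} By (iii) we can write $\eta_b=\alpha_a+\alpha_b$, where
$\alpha_a$ is horizontal at time $a$, $\alpha_b$ is horizontal at time $b$, and both are
$O(|s|^2)$. Since $\eta_a=0$, the form $\eta_t-\alpha_a$ is horizontal for $t=a$ and for
$t=b$. Apply Lemma~\ref{lem:pfaff} to this family. We obtain $U$ with $U_a=U_b=0$, and
we define
\[
f(t,\cdot)=g(t,\cdot)+U_t^\Delta\circ\Psi_t^{-1}.
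\]
The running integrals of $f$ are $Z=Z^g+U$. With $\theta=p_a\cdot d\pi_a-\alpha_a$, the
form
\[
\theta+\lambda\cdot dZ_t=p_t\cdot d\pi_t+(\eta_t-\alpha_a+\lambda\cdot dU_t)
\]
is horizontal at time $t$ for all $t$. By Lemma~\ref{lem:crit}, $x_s$ is an extremal of
$\lambda(s)\cdot\mathcal{F}$. Because $U_b=0$, we have $\mathcal{F}[x_s]=Z_b^g(s)$, so
$\nabla H(\mathcal{F}[x_s])$ is a multiple of $\lambda(s)$. Therefore $x_s$ is an
extremal of $\mathcal{L}$ for all small $s$.

\emph{The second variation.} The correction is of third order in $f_0$ and of second
order in $f_1,\ldots,f_m$, so it does not enter \eqref{second}. The terms with $\beta$
integrate to zero on $W_0$. Thus, for $k,h\in W_0$,
\[
\mathcal{L}''[\tilde x](k,h)=\mathcal{Q}(k,h)
+\varepsilon^2\sum_{i,j=1}^mH''_{ij}(0)\,\mathcal{Q}(Js_i,k)\,\mathcal{Q}(Js_j,h).
\]
The sum does not depend on $\varepsilon$. For small $\varepsilon$ this form is
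nondegenerate (respectively positive), and Lemma~\ref{lem:exact} completes the proof.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Let system \eqref{sys} and its solution $\tilde x$ satisfy (i)--(iii), and let $H$ be
any smooth function of rank at least $d$. Then there are Lagrangians $f$ for which
\eqref{vp} is a nondegenerate variational principle for \eqref{sys} at $\tilde x$.
\end{theorem}

\begin{proof}
Take a transversal $A$ with $m=d-1$, and identify $K=\ker A$ with $\R^{d+1}$. By
Theorem~\ref{thm:ext}, we need only a nondegenerate quadratic functional that has the
functions $Js$, $s\in K$, among its extremals.

Let $Y(t)=J_t|_K$ and $\ell(t)=d\Phi_t(0)^{-1}(0,e(t))\in K$. Then $\ker Y=\R\ell$ and
$Y^\Delta\ell=e$. In particular, $Y$ has rank $d$. For a constant skew-symmetric
$\omega$, define $P(t)$ by Lemma~\ref{lem:alg}(a). Then
\[
P\ell=(YY^T)^{-1}Y\omega\ell .
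\]
For fixed $t$, the vector $\omega\ell$ ranges over $\ell^\perp$, so the linear map
$\omega\mapsto P\ell$ is onto $\R^d$. We choose $\omega$ so that, for all $t\in[a,b]$,
\begin{equation}\label{omega}
P\ell\neq0,\qquad\text{and}\qquad P\ell\notin\R e\quad\text{if } d\geq3 .
\end{equation}
For $d=1$ any $\omega\neq0$ will do. For $d\geq2$, the matrices $\omega$ that violate
\eqref{omega} at time $t$ form a subspace of constant codimension at least two, which
depends on $t$ in a Lipschitz way. The union of these subspaces is a null set.

There is a continuous family of invertible symmetric matrices $\Gamma(t)$ with
$\Gamma e=P\ell$. For $d=1$ this is clear. For $d=2$, identify $\R^2$ with $\mathbb{C}$
and take $\Gamma v=(P\ell)\,\bar v/\bar e$. For $d\geq3$, take $|P\ell|/|e|$ times the
hyperplane reflection that exchanges the distinct unit vectors $e/|e|$ and
$P\ell/|P\ell|$.

Put
\[
N=\begin{pmatrix}Y^\sigma\\ Y^\Delta\end{pmatrix},\qquad
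R=\begin{pmatrix}P^\Delta\\ P\end{pmatrix}.
\]
The matrix $N$ is injective, uniformly in $t$. The matrix $N^TR=(Y^TP)^\Delta$ is
symmetric, because $Y^TP-P^TY=\omega$ is constant. Lemma~\ref{lem:alg}(b) gives an
rd-continuous symmetric $M$ with
\begin{equation}\label{MN}
MN=R .
\end{equation}
This says that $Js$ is an extremal, with momentum $Ps$, for every $s\in K$. At each
$t$, the vector $u_h$ vanishes exactly when $(h^\sigma,h^\Delta)$ is in the range of
$N$. Hence \eqref{MN} remains true if we add $u_k^TCu_h$ to the integrand, for any
rd-continuous symmetric $C$. We use this freedom twice. (For $d=1$ there is nothing to
add, and the same arguments apply.)

First, applying \eqref{MN} to $\ell$ gives $\mu M_{vy}e+M_{vv}e=P\ell$, so
$(\Gamma-M_{vv})e=O(\mu)$. Let $A_v^+=A_v^T(A_vA_v^T)^{-1}$ and take
$C=(A_v^+)^T(\Gamma-M_{vv})A_v^+$. Since $A_v^+A_v$ is the orthogonal projection onto
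$e^\perp$, the new matrix, still denoted by $M$, satisfies $M_{vv}=\Gamma+O(\mu)$. The
operator of the corresponding functional $\mathcal{Q}$ is
\[
Th=\Gamma h^\Delta+O(\mu)h^\Delta+M_{vy}h^\sigma
-\int_a^t\bigl(M_{yy}h^\sigma+M_{yv}h^\Delta\bigr)\Delta\tau .
\]
The last two terms are compact operators by the Arzel\`a--Ascoli theorem. The second is
a norm limit of operators of finite rank, because $\mu$ exceeds a given positive number
at only finitely many points. The first is the composition of the injection
$h\mapsto h^\Delta$, whose range has codimension $d$, an isomorphism of $L^\infty$, and
the quotient map by $\R^d$. Thus $T$ is a Fredholm operator of index zero.

Second, let $\mathcal{Q}_c(k,h)=\mathcal{Q}(k,h)+c\int_a^bu_k\cdot u_h\,\Delta t$. For
small $c$ its operator $T_c$ is Fredholm of index zero. It remains to show that $T_c$ is
injective for small $c>0$. Suppose that $c_j\downarrow0$, $T_{c_j}h_j=0$, and
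$\|h_j\|_1=1$. Then $Th_j\to0$. Since $T$ is Fredholm, a subsequence converges to some
$h\neq0$ with $Th=0$. From
\[
0=\mathcal{Q}_{c_j}(h_j,h)=c_j\int_a^bu_{h_j}\cdot u_h\,\Delta t
\]
we get $u_h=0$. Hence $(h^\sigma,h^\Delta)=N\xi$ almost everywhere, for some bounded
function $\xi$. Let $p$ be the momentum of $h$. By \eqref{MN}, almost everywhere
\[
\begin{pmatrix}h\\ p\end{pmatrix}=X\xi,\qquad
\begin{pmatrix}h\\ p\end{pmatrix}^\Delta=X^\Delta\xi,\qquad\text{where }
X=\begin{pmatrix}Y\\ P\end{pmatrix}.
\]
The matrix $X$ is injective by \eqref{omega}. So $(h,p)$ solves the linear equation
$\zeta^\Delta=X^\Delta(X^TX)^{-1}X^T\zeta$, and so does $Xs$ for every $s\in K$. By
continuity, $(h(a),p(a))=X(a)s$ for some $s$. Uniqueness for the forward initial value
problem gives $h=Js$. Since $0\neq h\in W_0$, this contradicts (iii).
\end{proof}

\begin{remark}
If $\mathbb{T}=\R$ and $G$ is smooth in all variables, then the Lagrangians just
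constructed are smooth in all variables. The Legendre matrix $\sum_iH'_if_{ivv}$ equals
$\Gamma+cA_v^TA_v$ along $\tilde x$, and is invertible for small $c$. For $d=1$ and
$H(z)=z$ we recover the local theorem of Darboux.
\end{remark}

\begin{corollary}\label{cproduct}
Under (i)--(iii) there are positive Lagrangians $f_1,\ldots,f_d$ such that, near
$\tilde x$, the solutions of \eqref{sys} are exactly the extremals of
\[
\mathcal{L}[x]=\prod_{i=1}^d\int_a^bf_i(t,x^\sigma(t),x^\Delta(t))\Delta t .
\]
\end{corollary}

\begin{corollary}\label{cquotient}
If $d\leq2$, then under (i)--(iii) there are positive Lagrangians $f_1,f_2$ such that,
near $\tilde x$, the solutions of \eqref{sys} are exactly the extremals of
\[
\mathcal{L}[x]=\frac{\int_a^bf_1(t,x^\sigma(t),x^\Delta(t))\Delta t}
{\int_a^bf_2(t,x^\sigma(t),x^\Delta(t))\Delta t}.
\]
\end{corollary}

Both corollaries are obtained with $z^*=(1,\ldots,1)$.

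\begin{remark}
For linear systems the result is global. Let $G$ be affine in $(x,v)$, and take
$H(z)=z_0+\frac12(z_1^2+\cdots+z_{d-1}^2)$ and $z^*=0$. In the proof of
Theorem~\ref{thm:ext}, the functions $I$ and $w$ are then linear in $s$. Hence $w=0$ and
$f=g$. The map $\mathcal{E}$ is affine, so the extremals in the whole of $W$ are exactly
the solutions.
\end{remark}

\begin{example}
On $\mathbb{T}=\R$ the system
\begin{equation}\label{douglas}
x_1''+x_2'=0,\qquad x_2''+x_2=0
\end{equation}
is a standard example of a system that has no regular Lagrangian \cite{Douglas,GK}.
Consider
\[
\mathcal{L}[x]=\int_0^b\left((x_2')^2-x_2^2+(x_1'+x_2)^2\right)dt
-\frac1b\left(\int_0^b(x_1'+x_2)\,dt\right)^2 .
\]
Put $w=x_1'+x_2-\frac1b\int_0^b(x_1'+x_2)dt$. The Euler-Lagrange equations are $w'=0$
and $x_2''+x_2=w$. Since $w$ has mean zero, they are equivalent to \eqref{douglas}.
\end{example}


\section{Minimum principles}
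\label{sec:min}

A classical action is no longer minimal beyond a conjugate point. Two more integrals
remove this restriction.

\begin{theorem}\label{thm:min}
Assume (i)--(iii). There is a constant $\delta_d>0$, depending only on $d$, with the
following property. Suppose that either
\begin{itemize}
\item[(a)] $H$ has rank at least $d+2$; or
\item[(b)] $H$ has rank at least $d$, and $(b-a)^2|G_x|+(b-a)|G_v|\leq\delta_d$ along
$\tilde x$.
\end{itemize}
Then there are Lagrangians $f$ for which \eqref{vp} is a positive variational principle
for \eqref{sys} at $\tilde x$. In particular, every solution near $\tilde x$ is a strict
weak local minimizer for its own boundary values.
\end{theorem}

\begin{proof}
In each case we find $A$ and a positive $\mathcal{Q}$ as required by
Theorem~\ref{thm:ext}.

(a) Take a transversal $A$ with $m=d+1$, and let
$\mathcal{Q}(k,h)=\int_a^bu_k\cdot u_h\,\Delta t$. If $s\in\ker A$, then $u_{Js}=0$, so
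$Js$ is an extremal. Since $A_v$ is uniformly injective, $|h^\Delta|\leq C(|u_h|+|h|)$.
For $h(a)=0$, Gronwall's inequality gives $\|h\|_\infty\leq C'\int_a^b|u_h|\Delta t$.
Hence $\int_a^b|h^\Delta|^2\Delta t\leq C''\mathcal{Q}(h,h)$.

(b) After an affine change of time, $a=0$, $b=1$, and $|G_x|+|G_v|\leq\delta:=\delta_d$.
All implied constants below depend only on $d$. Let $A$ give the last $d-1$ components
of the initial velocity, and let $Y=J|_{\ker A}$. Let $\mathbf{e}$ be the first basis
vector of $\R^d$, and put $Y_0=(\Id,t\mathbf{e})$ and $P_0=(0,\mathbf{e})$. By
Gronwall's inequality, $Y=Y_0+O(\delta)$ and $Y^\Delta=P_0+O(\delta)$. For small
$\delta$ the matrix $Y$ has rank $d$, so $A$ is transversal.

Apply Lemma~\ref{lem:alg}(a) to $\omega(t)=(Y_0-Y)^TP_0-P_0^T(Y_0-Y)$, and add $P_0$ to
the result. We get $P=P_0+O(\delta)$ with $P^\Delta=O(\delta)$, and
\[
Y^TP-P^TY=Y_0^TP_0-P_0^TY_0
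\]
is constant. Define $N$ and $R$ as in the proof of Theorem~\ref{thm:main}, and let
$M_0=\mathrm{diag}(0,\Id)$. Then $R-M_0N=O(\delta)$, and $N^T(R-M_0N)$ is symmetric.
Lemma~\ref{lem:alg}(b), applied to $R-M_0N$, gives a symmetric $M=M_0+O(\delta)$
satisfying \eqref{MN}. Since $\|h\|_\infty^2\leq\int_0^1|h^\Delta|^2\Delta t$ on $W_0$,
the corresponding functional is positive for small $\delta$.
\end{proof}

To show that $d+2$ cannot be lowered, we use a partial converse of
Theorem~\ref{thm:ext}.

\begin{lemma}\label{lem:conv}
Let $\mathcal{L}$ be a variational principle, and let the rank of $H$ at
$\mathcal{F}[\tilde x]$ be at most $r$, where $r\geq1$. Then there are a quadratic
functional $\mathcal{Q}$, a subspace $K\subset\R^{2d}$ of codimension at most $r-1$, and
a subspace $W_1\subset W_0$ of codimension at most $r$, such that $Js$ is an extremal of
$\mathcal{Q}$ for all $s\in K$, and
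\[
\mathcal{L}''[\tilde x](k,h)=\mathcal{Q}(k,h)\qquad\text{for } k\in W_1,\ h\in W_0 .
\]
\end{lemma}

\begin{proof}
Let $\lambda=\nabla H(\mathcal{F}[\tilde x])$ and
$\mathcal{Q}=\lambda\cdot\mathcal{F}''[\tilde x]$. Let $W_2$ be the space of all $k\in W$
with $D^2H\,\mathcal{F}'[\tilde x]k\in\R\lambda$. Its codimension is at most $r$, and at
most $r-1$ if $\lambda\neq0$. Since $\tilde x$ is an extremal,
$\lambda\cdot\mathcal{F}'[\tilde x]h=0$ for $h\in W_0$. By \eqref{second}, the forms
$\mathcal{L}''[\tilde x]$ and $\mathcal{Q}$ therefore agree on $W_2\times W_0$. Put
$W_1=W_2\cap W_0$. If $\lambda\neq0$, take $K=\{s:Js\in W_2\}$ and use \eqref{jacobi}.
If $\lambda=0$, then $\mathcal{Q}=0$, and we take $K=\R^{2d}$.
\end{proof}

\begin{theorem}\label{thm:osc}
Let $\mathbb{T}=\R$, $a=0$, $b>(d+3)\pi$, and $2b/\pi\notin\mathbb{Z}$. The system
\[
x_1''=-x_1,\qquad x_i''=-4x_i\quad(i=2,\ldots,d)
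\]
satisfies (i)--(iii) at $\tilde x=0$. It has no positive variational principle there
with $H$ of rank less than $d+2$.
\end{theorem}

\begin{proof}
Conditions (i) and (ii) are clear, and (iii) holds because $\sin 2b\neq0$. Let
$\mathcal{L}$ be a variational principle with $H$ of rank at most $d+1$. Apply
Lemma~\ref{lem:conv} with $r=d+1$, and shrink $K$ so that $\dim K=d$. Since
$J_{t+\pi}=\mathrm{diag}(-1,1,\ldots,1)J_t$, the determinant of $J_t|_K$ vanishes at some
$t_0\in[0,\pi]$. Hence there is $0\neq s\in K$ such that $Js$ vanishes at all the points
$t_0+j\pi$.

For $j=0,\ldots,d+1$, let $h_j\in W_0$ equal $Js$ on $[t_0+j\pi,t_0+(j+1)\pi]$ and zero
elsewhere. Then $\mathcal{Q}(h_j,h_j)=\mathcal{Q}(Js,h_j)=0$, and
$\mathcal{Q}(h_i,h_j)=0$ for $i\neq j$. These $d+2$ functions are linearly independent,
so some nonzero combination $h$ of them lies in $W_1$. For this $h$ we have
$\mathcal{L}''[\tilde x](h,h)=0$.
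\end{proof}

\begin{example}
For $x''+x=0$ on a real interval $[0,b]$, a product of $d+2=3$ integrals can be written
down. Put
\[
c_j=x\sin\left(t+\tfrac{2\pi j}{3}\right)+x'\cos\left(t+\tfrac{2\pi j}{3}\right),
\qquad \mathcal{L}[x]=\prod_{j=0}^2\int_0^be^{c_j}dt .
\]
Since $c_0+c_1+c_2=0$, H\"older's inequality gives $\mathcal{L}[x]\geq b^3$. Equality
holds exactly when all $c_j$ are constant, that is, when $x''+x=0$. Thus the motions of
the oscillator are the absolute minimizers of $\mathcal{L}$ for every $b$, whereas the
classical action has no minimizer for $b>\pi$.
\end{example}


\section{The number of integrals}
\label{sec:low}

We now prove that $d$ integrals are needed. Part (a) below assumes nothing about the
second variation. The extra extremals found in its proof consist of finitely many arcs
of solutions and may have corners.

\begin{theorem}\label{thm:low}
Let $d\geq2$, and let $[a,b]$ have at least $6d^2+2$ points. In the space of pairs of
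rd-continuous $d\times d$ matrix functions, with the uniform norm, there is an open dense
set $\mathcal{O}$ with the following property. If (i)--(iii) hold and the pair
$(G_x,G_v)$ along $\tilde x$ belongs to $\mathcal{O}$, then:
\begin{itemize}
\item[(a)] every variational principle \eqref{vp} for \eqref{sys} at $\tilde x$ has
$n\geq d$;
\item[(b)] in every nondegenerate one, $H$ has rank at least $d$ at
$\mathcal{F}[\tilde x]$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The set $\mathcal{O}$.} Put $L=3d^2$, and fix points
$a=t_0<c_1<t_1<\cdots<c_L<t_L<b$ of $\mathbb{T}$. Given $L$ matrices of size
$d\times2d$, let $\nu_i$ be the exterior product of the rows of the $i$th matrix. We say
that the matrices are in \emph{general position} if the following holds: for every
subspace $K\subset\R^{2d}$ with $\dim K\geq d+2$, and every two-form $\omega\neq0$ on
$K$, the equality $\omega\wedge\nu_i|_K=0$ holds for fewer than $2d^2$ indices $i$. Let
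$\mathcal{O}$ be the set of coefficient pairs for which $J_{t_1},\ldots,J_{t_L}$ are in
general position.

The pairs $(K,\omega)$ with $\dim K=k$ and $|\omega|=1$ form a compact manifold of
dimension
\[
k(2d-k)+\tfrac12k(k-1)-1<2d^2 .
\]
By compactness, general position is an open condition, so $\mathcal{O}$ is open. For
fixed $(K,\omega)$, the equation $\omega\wedge\nu_i|_K=0$ defines a proper algebraic set
of matrices, because $k\geq d+2$. Imposing it for $2d^2$ indices gives codimension at
least $2d^2$. Hence the tuples that are not in general position form a semialgebraic set
of positive codimension. Such a set lies in the zero set of a nonzero polynomial $\Theta$
\cite[Section~2.8]{BCR}.

Choose rd-continuous functions $\chi_i\geq0$ that vanish outside $[t_{i-1},c_i)$ and have
positive integral. Let $\psi_i$ be the twice iterated integral of $\chi_i$ from $a$. Then
$\psi_i(t_j)=0$ for $j<i$, and $\psi_i(t_i)>0$. For small constant $d\times2d$ matrices
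$B_i$, the function
\[
J_t=\bigl(\Id,(t-a)\Id\bigr)+\sum_i\psi_i(t)B_i
\]
is the solution matrix of the linear system with coefficients
$J^{\Delta\Delta}\binom{J}{J^\Delta}^{-1}$. The resulting tuples $(J_{t_i})$ fill an open
set, so $\Theta\neq0$ for some coefficient pair. Join any other pair to this one by a
segment. Along the segment $\Theta$ is an analytic function of the parameter, not
identically zero. Hence $\mathcal{O}$ is dense.

From now on let $(G_x,G_v)\in\mathcal{O}$. We write $\pi_i$ and $Z_i$ for $\pi_{t_i}$ and
$Z_{t_i}$. The matrices $d\pi_i(s)$ are in general position for all small $s$. For a
subspace $K$ with $\dim K\geq d+2$, call $i$ \emph{good} if $\nu_i|_K\neq0$, that is, if
$d\pi_i$ maps $K$ onto $\R^d$. General position has three consequences.
\begin{itemize}
\item[(P1)] More than $d^2$ indices are good.
\item[(P2)] If $\theta\in K^*$ and $\theta\wedge\nu_i|_K=0$ for all $i$, then $\theta=0$.
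\item[(P3)] Let $\omega$ be a two-form on $K$. Suppose that for each good $i$ there is a
linear map $P_i:K\to\R^d$ with $\omega=\sum_jP_i^j\wedge d\pi_i^j$. Then $\omega=0$, and
$P_i$ vanishes on $K\cap\ker d\pi_i$ for each good $i$.
\end{itemize}
For (P1), apply the definition to any $\omega\neq0$. For (P2), apply it to the forms
$\theta'\wedge\theta$. In (P3) we have $\omega\wedge\nu_i|_K=0$ for all $i$, so
$\omega=0$. Then $P_ik\cdot d\pi_i(k')=0$ for $k\in K\cap\ker d\pi_i$ and all $k'\in K$,
so $P_ik=0$.

\emph{Proof of (b).} Suppose that the rank is at most $d-1$. Lemma~\ref{lem:conv} gives
$\mathcal{Q}$, $W_1$, and $K$ with $\dim K\geq d+2$. For $s\in K$, let $P(t)s$ be the
momentum of $Js$ for $\mathcal{Q}$. Since $M$ is symmetric, the Wronskian
$Ps\cdot Js'-Ps'\cdot Js$ does not depend on $t$. By (P3), $P(t_i)$ vanishes on
$K\cap\ker J_{t_i}$ for each good $i$.

Choose $k_i\in K\cap\ker J_{t_i}$ for the good indices, and put
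$h(t)=\sum_{t_i\leq t}J_tk_i$. Each term, and its momentum, starts from zero at $t_i$. So
$h\in W$ is an extremal of $\mathcal{Q}$ with $h(a)=0$. The map $(k_i)\mapsto h$ is
injective, because $h^\Delta(t_i)\neq0$ at the first $i$ with $k_i\neq0$. By (P1), these
functions form a space of dimension greater than $2d^2$. The requirements $h(b)=0$ and
$h\in W_1$ impose at most $2d-1$ linear conditions. Hence some $h\neq0$ lies in the kernel
of $\mathcal{L}''[\tilde x]$, and the principle is not nondegenerate.

\emph{Proof of (a).} Suppose that $n\leq d-1$ and that all $x_s$ with small $s$ are
extremals. We shall find extremals arbitrarily close to $\tilde x$ that are not solutions.
Put $\lambda(s)=\nabla H(\mathcal{F}[x_s])$.

Let $\Sigma$ be a submanifold of a small ball in $\R^{2d}$, with $\dim\Sigma\geq d+2$. For
$s\in\Sigma$, let $\mathcal{A}_s(\Sigma)$ be the space of all $\xi\in\R^n$ for which there
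is $\theta\in T_s^*\Sigma$ with
\[
(\theta+\xi\cdot dZ_i)\wedge\nu_i=0\quad\text{on } T_s\Sigma,\qquad i=1,\ldots,L .
\]
By (P2), $\theta$ is unique. It therefore depends smoothly on $s$ when $\xi$ does. The
space $\mathcal{A}_s(\Sigma)$ can only grow when $\Sigma$ is replaced by a submanifold. By
Lemma~\ref{lem:crit}, it contains $\lambda(s)$.

Let $\xi(s)\in\mathcal{A}_s(\Sigma)$ be smooth on $\Sigma$, and constant on a submanifold
$\Sigma'$ with $\dim\Sigma'\geq d+2$. Let $s\in\Sigma'$, and let $i$ be good for
$T_s\Sigma'$. On $\Sigma$ near $s$ we have $\theta+\xi\cdot dZ_i=p_i\cdot d\pi_i$ with
smooth $p_i$. Hence, with summation over components,
\begin{equation}\label{dtheta}
d\theta+d\xi\wedge dZ_i=dp_i\wedge d\pi_i .
\end{equation}
Restricting \eqref{dtheta} to $T_s\Sigma'$ and using (P3), we get
\begin{equation}\label{closed}
d\theta=0\ \text{ on } T_s\Sigma',\qquad
dp_i=0\ \text{ on } T_s\Sigma'\cap\ker d\pi_i .
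\end{equation}
Now evaluate \eqref{dtheta} on $w\in T_s\Sigma$ and $k\in T_s\Sigma'\cap\ker d\pi_i$. The
result is $d\theta(w,k)+d\xi(w)\cdot dZ_i(k)=0$. This holds for every good $i$, so
\begin{equation}\label{range}
d\xi(T_s\Sigma)\subset\mathcal{A}_s(\Sigma').
\end{equation}

Next we construct a submanifold $\Sigma$ and a subspace $E\subset\R^n$ such that
\begin{equation}\label{pair}
E\subset\mathcal{A}_s(\Sigma)\ \text{ for all } s\in\Sigma,\qquad
\operatorname{codim}\Sigma\leq\min\{\dim E,\,d-2\},
\end{equation}
and such that $\mathcal{A}_s(\Sigma)=E$ at some point. Start with an arbitrarily small
ball $\Sigma$ about $0$ and with $E=\{0\}$.

Suppose that \eqref{pair} holds, and that on an open subset of $\Sigma$ there is a smooth
$\xi(s)\in\mathcal{A}_s(\Sigma)\setminus E$. Project $\xi$ onto $E^\perp$, shrink
$\Sigma$, and multiply $\xi$ by a nonvanishing function. We may then assume that $\xi$
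takes values in an affine hyperplane of $E^\perp$ that misses the origin, and that $\xi$
is a submersion onto a submanifold of dimension $k\leq n-\dim E-1$. A level set $\Sigma'$
of $\xi$ satisfies
\[
\operatorname{codim}\Sigma'\leq\dim E+k\leq n-1\leq d-2 .
\]
The space $E'=E\oplus\R\xi(s)\oplus d\xi(T_s\Sigma)$ is the same for all $s\in\Sigma'$,
and has dimension $\dim E+1+k$. By \eqref{range}, the pair $(\Sigma',E')$ again satisfies
\eqref{pair}.

Unless $\lambda\equiv0$ on the ball, we make the first such step with $\xi=\lambda$. From
then on, the vectors $\lambda(s)$, $s\in\Sigma$, are nonzero multiples of one another. At
any stage, the spaces $\mathcal{A}_s(\Sigma)$ form a smooth vector bundle on the open set
where their dimension is least. If this bundle is larger than $E$, another step is
possible. Since $\dim E$ grows at each step, we arrive at a pair \eqref{pair} and a point
$s\in\Sigma$ with $\mathcal{A}_s(\Sigma)=E$.

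Keep only the indices that are good for $T_s\Sigma$, and renumber them $1,\ldots,q$, so
that $q>d^2$. A \emph{chain} is a sequence $s_0=s,s_1,\ldots,s_q$ of points of $\Sigma$
near $s$ with $\pi_i(s_i)=\pi_i(s_{i-1})$ for all $i$. Chains form a manifold of dimension
$q(\dim\Sigma-d)>2d^2$. A chain defines a function $x\in W$, which begins as $x_s$ and
passes from $x_{s_{i-1}}$ to $x_{s_i}$ at time $t_i$. For this function,
\[
\mathcal{F}[x]=Z_b(s_q)-D,\qquad D=\sum_{i=1}^q\bigl(Z_i(s_i)-Z_i(s_{i-1})\bigr).
\]

Let $\xi\in E$. By \eqref{closed} with $\Sigma'=\Sigma$, the corresponding form $\theta$
is closed, so $\theta=d\phi$ near $s$. The function $\phi+\xi\cdot Z_i$ is constant on the
local fibres of $\pi_i|_\Sigma$. Summing over $i$ gives $\xi\cdot D=\phi(s)-\phi(s_q)$.
Thus $D\in E^\perp$ whenever $s_q=s$.

Consider the map that sends a chain to $(s_q,D^\perp)\in\Sigma\times E^\perp$, where
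$\perp$ denotes orthogonal projection onto $E^\perp$. At the constant chain its
differential is
\[
(k_i)\mapsto\Bigl(\sum_ik_i,\ \sum_idZ_i(k_i)^\perp\Bigr),\qquad
k_i\in T_s\Sigma\cap\ker d\pi_i .
\]
If $(\theta,\xi)\in T_s^*\Sigma\times E^\perp$ annihilates the range, then
$\xi\in\mathcal{A}_s(\Sigma)=E$. So $\xi=0$, and $\theta=0$ by (P2). The map is therefore
a submersion there. Its target has dimension less than $3d\leq2d^2$. Hence there are
nonconstant chains, arbitrarily close to the constant one, with $s_q=s$ and $D^\perp=0$.
For these chains $D=0$, so $\mathcal{F}[x]=\mathcal{F}[x_s]$ and
$\nabla H(\mathcal{F}[x])=\lambda(s)$.

If $\lambda(s)=0$, then $x$ is an extremal. Otherwise every $x_{s'}$ with $s'\in\Sigma$ is
an extremal of $\lambda(s)\cdot\mathcal{F}$. Apply \eqref{closed} to the constant
$\xi=\lambda(s)$. By Lemma~\ref{lem:crit}, $p_i$ is then the momentum at time $t_i$. So the
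momenta of $x_{s_{i-1}}$ and $x_{s_i}$ agree at $t_i$, and again $x$ is an extremal of
$\mathcal{L}$. Finally, $x$ has the same initial data as $x_s$ but differs from it, so $x$
is not a solution. Thus $\mathcal{L}$ is not a variational principle.
\end{proof}

\begin{remark}
Linear systems with small coefficients satisfy (i)--(iii), and $\mathcal{O}$ contains such
coefficients. Hence, already for linear systems, the number of factors in
Corollary~\ref{cproduct} cannot be reduced, and Corollary~\ref{cquotient} fails for every
$d\geq3$.
\end{remark}

\begin{corollary}\label{cclass}
Let $H$ be smooth and $d\geq1$. Consider all time scales, all systems \eqref{sys} in
$\R^d$, and all solutions $\tilde x$ that satisfy (i)--(iii).
\begin{itemize}
\item[(a)] Each of them has a nondegenerate variational principle with outer function $H$
if and only if $H$ has rank at least $d$.
\item[(b)] Each of them has a positive variational principle with outer function $H$ if
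and only if $H$ has rank at least $d+2$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:main} and~\ref{thm:low}; for $d=1$, note that a
function of rank zero is locally constant. Part (b) follows from Theorems~\ref{thm:min}
and~\ref{thm:osc}.
\end{proof}


\end{document}
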